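# On A Logarithmic Sample Size Threshold For Euclidean Classifiers With Independent Heavy-Tailed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers built from Euclidean distances are often considered useless for high-dimensional data with infinite variance. For this reason, Roy, Ray Choudhury and Dutta (2022) replaced them with componentwise rules. We determine when that replacement is necessary in the following model. The $p$ features are i.i.d. within each class, and the two marginal laws are distinct, with densities that have the same power tails of index $\alpha\in(0,2)$. One law is symmetric, their difference has a finite absolute moment of some order above $\alpha$, and their means agree if $\alpha>1$. For a training sample of size $n$ with comparable class sizes and $n/\log p\to\lambda$, we find the exact limit of the smallest misclassification probability among *all* rotation invariant classifiers. It is the Bayes risk of an explicit Poisson experiment. It equals the chance level at $\lambda=0$, is positive for finite $\lambda$, and vanishes at $\lambda=\infty$. We also construct a tuning-free classifier that uses only interpoint distances and yields *perfect classification* when $n/\log p\to\infty$. Its guarantee extends to independent features with unequal marginals, under uniform power bounds on the tails and non-vanishing marginal separation.

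## 1 INTRODUCTION

Let $\mathbf F_1$ and $\mathbf F_2$ be two distributions on $\mathbb R^p$, with prior probabilities $\pi_1,\pi_2>0$. We observe independent training vectors $\mathbf X_1,\ldots,\mathbf X_{n_1}\sim\mathbf F_1$ and $\mathbf Y_1,\ldots,\mathbf Y_{n_2}\sim\mathbf F_2$, and must label an independent test vector $\mathbf Z$. Put $n=n_1+n_2$. *Perfect classification* means that the misclassification probability tends to 0 as $p\to\infty$. In the high dimension, low sample size (HDLSS) setting $n$ is fixed. We also allow it to grow with $p$.

We call a possibly randomized classifier *Euclidean* if it is unchanged when one orthogonal matrix is applied to all $n+1$ vectors. Equivalently, it depends on the vectors only through their Gram matrix. This covers every rule based on interpoint distances, including nearest neighbor rules and support vector machines with linear or radial kernels. Let $\Delta^*$ be the infimum of the misclassification probability over all Euclidean classifiers, including those designed with knowledge of $\mathbf F_1$ and $\mathbf F_2$.

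### 1.1 Literature Review

Hall et al. (2005) showed that, under moment and mixing conditions, the limiting HDLSS geometry is determined by means and variances. Chan and Hall (2009) and Dutta and Ghosh (2016) designed Euclidean classifiers that exploit differences in these quantities. Also under moment conditions, Zhu and Shao (2021) and Yan and Zhang (2023) showed that standard Euclidean two-sample statistics have little power against differences in higher moments when $n$ is small relative to $p$.

The closest work is Roy et al. (2022a). Their Theorem 2.2 gives perfect classification for a Euclidean classifier $\delta_0$, assuming bounded fourth moments, weak dependence and a suitable difference in location or scale. Their Theorem 3.2 needs no moments: for weakly dependent features with separated marginals, two componentwise classifiers $\delta_1$ and $\delta_2$ are perfect with $n$ fixed. These two classifiers are not Euclidean. Related componentwise methods appear in Roy et al. (2022b) and Ray Choudhury et al. (2023). The failure of Euclidean rules under heavy tails is illustrated in Roy et al. (2022a) by simulations of particular classifiers.

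Lower bounds based on rotational symmetry are known for linear targets and Gaussian models (Ng, 2004; Rohban et al., 2013; Ghosh et al., 2026). We know of no earlier determination of $\Delta^*$, or of the sample size it requires, for features with infinite variance.

We use several existing ideas:

- The order $(p\log p)^{1/\alpha}$ of a sum of products of heavy-tailed variables, and its stable limit, go back to Davis and Resnick (1986).
- The largest entries of a heavy-tailed matrix govern its leading eigenvalues and eigenvectors (Auffinger et al., 2009; Heiny and Mikosch, 2017).
- Projecting onto lines through distant pairs of observations is the basis of FastMap (Faloutsos and Lin, 1995).
- Splitting a smooth component off a distribution is a standard route to total variation bounds (see Bally and Caramellino, 2016).

### 1.2 Motivation

The following is Example 3 of Roy et al. (2022a). Here $C(\mu,s)$ is the Cauchy law with location $\mu$ and scale $s$.

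**Example 1** $X_{1k}\overset{i.i.d.}{\sim}C(0,1)$ *and* $Y_{1k}\overset{i.i.d.}{\sim}C(1,1)$ *for* $1\le k\le p$.

Given a training vector $\mathbf U$, the variable $\mathbf U^\top\mathbf Z/\max_k|U_k|$ is Cauchy with scale $\sum_k|U_k|/\max_k|U_k|$. For a typical $\mathbf U$ this scale has order $\log p$, while the class of $\mathbf Z$ shifts the location by an amount of order 1. This suggests that a Euclidean classifier needs about $(\log p)^2$ training vectors.

The suggestion is wrong. Roughly one training vector in $\log p$ has a component of order $p\log p$, and for such a vector the scale is bounded. It lies so close to a coordinate axis that projecting onto it reveals one component of $\mathbf Z$, with noise of order 1. We prove that these rare vectors carry asymptotically all the information available to a Euclidean classifier.

### 1.3 Our Contribution

We ask whether the rotation invariance of $\delta_0$ can be combined with the freedom from moment conditions of $\delta_1$.

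- For i.i.d. features with matching power tails (assumptions B3 and B4 below) and comparable class sizes, we compute the limit of $\Delta^*$ for every limit of $n/\log p$. In particular, no Euclidean classifier beats chance asymptotically in Example 1 when $n=o(\log p)$.
- For independent features with power tails and separated marginals (B1 and B2), we give a classifier based on distances alone that is perfect when $n_1/\log p\to\infty$ and $n_2\ge2$.

> In the model B3–B4, two observations per class suffice for perfect classification when the coordinate axes are known.
>
> When only the Euclidean geometry is known and the class sizes are comparable, it is possible if and only if $n/\log p\to\infty$.

Section 2 constructs the classifier. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Supplementary A.

## 2 METHODOLOGY

### 2.1 The Componentwise Discriminant

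Roy et al. (2022a) apply the kernel of Li and Zhang (2020) to each component. For $u,v\in\mathbb R$, this kernel is
$$h(u,v)=\frac1{2\pi}\sin^{-1}\frac{1+uv}{\sqrt{(1+u^2)(1+v^2)}}=\frac14-\frac{|\arctan u-\arctan v|}{2\pi}.$$
The second form holds because the argument of $\sin^{-1}$ equals $\cos(\arctan u-\arctan v)$. So $h$ is bounded and Lipschitz, and $h(-u,-v)=h(u,v)$.

Given univariate training samples, let $\bar h_{jj}$ be the average of $h$ over pairs of distinct observations from class $j$. Let $\bar h_j(z)$ be the average of $h(\cdot,z)$ over class $j$. Define
$$L(z)=\bar h_{22}-2\bar h_2(z)-\bar h_{11}+2\bar h_1(z).\tag{2.1}$$
The classifier $\delta_1$ chooses class 1 when the average of (2.1) over the components is positive, and class 2 otherwise.

Let $F_{j,k}$ be the $k$-th marginal distribution function of $\mathbf F_j$. For component $k$, the mean of (2.1) is $\tau_k$ if $\mathbf Z\sim\mathbf F_1$ and $-\tau_k$ if $\mathbf Z\sim\mathbf F_2$, where
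$$\tau_k=\frac1\pi\int\frac{\{F_{1,k}(x)-F_{2,k}(x)\}^2}{1+x^2}\,dx.\tag{2.2}$$
This follows from $|\arctan u-\arctan v|=\int(\mathrm I[u\le x]-\mathrm I[v\le x])^2(1+x^2)^{-1}dx$. Write $\bar\tau_p=p^{-1}\sum_k\tau_k$.

### 2.2 A Classifier Based on Recovered Axes

Put $m=\lceil(n_1/\log p)^{1/2}\rceil$ and $g=\lfloor n_1/(4m)\rfloor$. For large $n_1$, define $\delta_3$ as follows.

1. From class 1, set aside one observation $\mathbf O$ and $m$ groups of $g$ pairs, all disjoint and chosen by index.
2. In group $r$, select the pair $(\mathbf X,\mathbf X')$ at the largest distance, and put $\mathbf e_r=(\mathbf X-\mathbf X')/\|\mathbf X-\mathbf X'\|$. Break ties by index, and read $\mathbf 0/0$ as $\mathbf 0$.
3. Map $\mathbf Z$ and the remaining training vectors into $\mathbb R^m$ by $\mathbf z\mapsto(\mathbf e_r^\top(\mathbf z-\mathbf O))_{r\le m}$, and apply $\delta_1$ to the images.

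This classifier uses only interpoint distances, because
$$2(\mathbf X-\mathbf X')^\top(\mathbf z-\mathbf O)=\|\mathbf z-\mathbf X'\|^2-\|\mathbf z-\mathbf X\|^2-\|\mathbf O-\mathbf X'\|^2+\|\mathbf O-\mathbf X\|^2.$$
It requires no knowledge of the marginals or of their tail index.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Behavior Above the Threshold

We first allow the marginals to vary with the component.

**B1.** The components are independent in each class. There are $\alpha\in(0,2)$ and positive constants $c,C,x_0$ such that, for all $k$ and all $x\ge x_0$,
$$cx^{-\alpha}\le\mathrm P[|X_{1k}|>x]\le Cx^{-\alpha}\quad\text{and}\quad\mathrm P[|Y_{1k}|>x]\le Cx^{-\alpha}.$$

**B2.** $\liminf_p\bar\tau_p>0$.

Assumption B2 is the separation condition of Roy et al. (2022a). Let $k_r$ be the first index of a largest component of $\mathbf e_r$ in absolute value, and let $s_r$ be the sign of that component.

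**Lemma 3.1** *Suppose* B1 *holds and $n_1/\log p\to\infty$.*

*(a) If $\mathbf W$ is independent of $\mathbf e_1$ and is the difference of two independent observations, each from either class, then $\mathbf e_1^\top\mathbf W-s_1W_{k_1}\xrightarrow{\mathrm P}0$.*

*(b) $\max_k\mathrm P[k_1=k]\to0$, and $\min_k\mathrm P[k_1=k]\ge c'/p$ for some $c'>0$ and all large $p$.*

Thus $\delta_3$ behaves like $\delta_1$ applied to a random selection of the original features.

**Theorem 3.2** *Suppose* B1 *and* B2 *hold, $n_1/\log p\to\infty$ and $n_2\ge2$. Then the misclassification probability of $\delta_3$ tends to 0.*

### 3.2 Behavior At and Below the Threshold

For the lower bound, we consider populations whose tails match.

**B3.** The components are i.i.d. with law $F$ in class 1 and law $G\ne F$ in class 2. The law $F$ is symmetric about 0. Outside a bounded interval both laws have densities, and each density is asymptotic to $(\alpha\kappa/2)|x|^{-1-\alpha}$ as $|x|\to\infty$, where $\alpha\in(0,2)$ and $\kappa>0$.

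**B4.** $\int|x|^\beta\,d|F-G|(x)<\infty$ for some $\beta>\alpha$, where $|F-G|$ is the variation measure. If $\alpha>1$, then $G$ has mean 0.

Example 1 satisfies these assumptions with $\alpha=1$, $\kappa=2/\pi$ and $\beta=3/2$. So does a Student's $t$ law with fewer than two degrees of freedom, paired with any different symmetric law that agrees with it outside a bounded interval.

The mean condition cannot be dropped. If $\alpha>1$ and $G$ has mean $\mu\neq0$, then $\mathbf Y_1^\top\mathbf Z/p$ tends to $0$ or $\mu^2$ according to the class of $\mathbf Z$.

#### 3.2.1 The Limit Experiment

Let $\mathcal S_t$ be the stable law with characteristic function $\exp(-\sigma t|\theta|^\alpha)$, where
$$\sigma=\alpha\kappa\int_0^\infty(1-\cos x)\,x^{-1-\alpha}\,dx.$$
Let $t_1<t_2<\cdots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$. In the limit experiment we observe all the pairs $(t_i,y_i)$. Given the $t_i$, the $y_i$ are independent, with
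$$y_i\sim F*\mathcal S_{t_i}\ \text{ in class 1},\qquad y_i\sim G*\mathcal S_{t_i}\ \text{ in class 2}.$$
Let $R(\lambda)$ be its Bayes risk for the priors $\pi_1,\pi_2$. Then $R(0)=\min(\pi_1,\pi_2)$, and we set $R(\infty)=0$. In Example 1 we have $\sigma=1$, so the two laws of $y_i$ are $C(0,1+t_i)$ and $C(1,1+t_i)$.

Let $f_{1,t}$ and $f_{2,t}$ be the densities of $F*\mathcal S_t$ and $G*\mathcal S_t$, and put
$$I=\int_0^\infty\Big\{1-\int\sqrt{f_{1,t}(y)f_{2,t}(y)}\,dy\Big\}\,dt.$$

**Lemma 3.3** *Under* B3 *and* B4*, we have $0<I<\infty$, and for $0\le\lambda<\infty$,*
$$\pi_1\pi_2\,e^{-2\lambda I}\le R(\lambda)\le\sqrt{\pi_1\pi_2}\,e^{-\lambda I}.$$

#### 3.2.2 The Best Euclidean Classifier

The following is our main result.

**Theorem 3.4** *Suppose* B3 *and* B4 *hold, $n_1/n_2$ is bounded away from 0 and $\infty$, and $n/\log p\to\lambda\in[0,\infty]$. Then*
$$\Delta^*\to R(\lambda)\quad\text{as }p\to\infty.$$

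The case $\lambda=0$ includes the HDLSS setting. So in Example 1 with $n$ fixed, no change of kernel, transformation of distances or choice of tuning parameters can repair $\delta_0$ while keeping it Euclidean.

The theorem also limits classifiers that are not Euclidean, when the axes along which the features are independent are unknown.

**Corollary 3.5** *Suppose* B3 *and* B4 *hold and $n_1/n_2$ is bounded away from 0 and $\infty$.*

*(a) Perfect classification by a Euclidean classifier is possible if and only if $n/\log p\to\infty$. In that case $\delta_3$ achieves it.*

*(b) Suppose all observations are multiplied by one unknown orthogonal matrix $\Gamma$. The minimax misclassification probability over $\Gamma$, among all classifiers, equals $\Delta^*$. It therefore tends to $R(\lambda)$ when $n/\log p\to\lambda$.*

## 4 CONCLUDING REMARKS

In the model B3–B4, Roy et al. (2022a) had to give up rotation invariance to obtain perfect classification with $n$ fixed. Yet invariance can be kept once $n$ grows faster than $\log p$. The heavy tails that obscure a typical inner product also produce the outliers that reveal the axes.

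Our results assume independent components and $\alpha<2$. The lower bound also assumes matching tails. It does not cover the Cauchy scale problem in Example 4 of Roy et al. (2022a), although Theorem 3.2 does. The results are asymptotic, and we make no claim about the accuracy of $\delta_3$ at moderate sample sizes. The thresholds for $\alpha\ge2$, and for features whose extremes occur in clusters, are not determined here.

# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

Write $\ell=\log p$, and let $d_{TV}$ denote total variation distance. The positive constants $c,C$ may change from line to line.

If $\mathrm P[|\xi|>x]\le Cx^{-\alpha}$ for all $x>0$, then integrating the tail gives
$$\begin{gathered}\mathrm E[|\xi|^\gamma;|\xi|\le x]\le Cx^{\gamma-\alpha}\ \ (\gamma>\alpha),\qquad \mathrm E\min(1,y^2\xi^2)\le C|y|^\alpha,\\ \mathrm E\min(1,|\xi/x|^\alpha)\le Cx^{-\alpha}\log x\ \ (x\ge2).\end{gathered}\tag{A.1}$$
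For independent symmetric $\xi_k$, truncation at 1 and the inequalities of Markov and Chebyshev give
$$\max\Big\{\mathrm P\Big[\sum_k\xi_k^2>1\Big],\ \mathrm P\Big[\Big|\sum_k\xi_k\Big|>1\Big]\Big\}\le\sum_k\mathrm E\min(1,\xi_k^2).\tag{A.2}$$
The bound on the first probability needs no symmetry.

We also use the inequality of von Bahr and Esseen (1965): $\mathrm E|\sum_k\xi_k|^r\le2\sum_k\mathrm E|\xi_k|^r$ for independent centered $\xi_k$ and $1\le r\le2$.

**Proof of Lemma 3.1**

Let $\mathbf A_1,\ldots,\mathbf A_g$ be the differences of the pairs in the first group. Their entries are independent and symmetric. By B1, $cx^{-\alpha}\le\mathrm P[|A_{ik}|>x]\le Cx^{-\alpha}$ for large $x$, uniformly in $k$. Put $u=(gp)^{1/\alpha}$, and note that $g/\ell\to\infty$. Let $\mathbf A_i^{(k)}$ be $\mathbf A_i$ with entry $k$ set to zero.

(a) Fix $\zeta>0$. The probability that no entry exceeds $\epsilon u$ in absolute value is at most $\exp(-c\epsilon^{-\alpha})$. Choose $\epsilon$ to make this at most $\zeta$.

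Call an entry *large* if its absolute value exceeds $\epsilon'u$. By (A.1) and Markov's inequality, the probability that some $\mathbf A_i$ without a large entry has norm above $\epsilon u$ is at most $C(\epsilon')^{2-\alpha}/\epsilon^2$. Choose $\epsilon'$ to make this at most $\zeta$. Then the longest $\mathbf A_i$ has a large entry with probability at least $1-2\zeta$.

The expected number of large entries is bounded, and $A_{ik}$ is independent of $(\mathbf A_i^{(k)},\mathbf W)$. For each fixed $\nu>0$, (A.1) and (A.2) give
$$\mathrm P[\|\mathbf A_i^{(k)}\|>\nu u]+\mathrm P[|\mathbf W^\top\mathbf A_i^{(k)}|>\nu u]\le Cp(\nu u)^{-\alpha}\log(\nu u)=O\Big(\frac{\log(gp)}g\Big)\to0.$$
So with probability tending to 1, neither event occurs at any large entry.

If this holds, the longest vector has a large entry, and $\nu<\epsilon'$, then that entry has index $k_1$ and
$$|\mathbf e_1^\top\mathbf W-s_1W_{k_1}|\le(\nu/\epsilon')(1+|W_{k_1}|).$$
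The variable $W_{k_1}$ is tight, since $k_1$ is independent of $\mathbf W$. Let $\nu\to0$ and then $\zeta\to0$.

(b) The argument above gives
$$\mathrm P[k_1=k]\le2\zeta+Cg(\epsilon'u)^{-\alpha}=2\zeta+O(1/p)$$
uniformly in $k$, which proves the first claim.

For the second, consider the events
$$\{|A_{ik}|>Lu,\ \ \|\mathbf A_i^{(k)}\|\le Lu,\ \ \|\mathbf A_j\|\le Lu\text{ for all }j\ne i\},\qquad 1\le i\le g.$$
They are disjoint, and each implies $k_1=k$. By independence and (A.2), each has probability at least $c(Lu)^{-\alpha}(1-CL^{-\alpha})$. Take $L$ to be a large constant and sum over $i$. □

**Proof of Theorem 3.2**

Let $L_r$ be the discriminant (2.1) for the $r$-th projection. Let $L_r^\circ$ be the same discriminant with each $\mathbf e_r^\top(\mathbf z-\mathbf O)$ replaced by $z_{k_r}-O_{k_r}$. The kernel $h$ is bounded, Lipschitz and invariant under a common sign change. Hence Lemma 3.1(a) gives $\mathrm E|L_r-L_r^\circ|\to0$, and this expectation is the same for every $r$.

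The indices $k_r$ are i.i.d. Given these indices, $L_r^\circ$ and $L_{r'}^\circ$ are independent unless $k_r=k_{r'}$. So for either class of $\mathbf Z$, Lemma 3.1(b) gives
$$\mathrm{Var}\Big[\frac1m\sum_rL_r^\circ\Big]\le\frac Cm+C\,\mathrm P[k_1=k_2]\to0.$$

Shifting both marginals by $-o$ replaces $1+x^2$ in (2.2) by $1+(x-o)^2$, which is at most $2(1+x^2)(1+o^2)$. Therefore, if $\mathbf Z\sim\mathbf F_1$,
$$\mathrm EL_r^\circ\ge\sum_k\mathrm P[k_1=k]\,\tau_k\,\mathrm E\frac1{2(1+O_k^2)}\ge c\bar\tau_p.$$
In the same way, $\mathrm EL_r^\circ\le-c\bar\tau_p$ if $\mathbf Z\sim\mathbf F_2$. By B2, $m^{-1}\sum_rL_r$ has the correct sign with probability tending to 1. □

From now on, assume B3 and B4. Decreasing $\beta$ if necessary, we take $\beta\le2$, and $\beta\le1$ when $\alpha<1$.

**A coupling.** Let $\phi(v)=2\sin^2(\pi v)$, a probability density on $[1,2]$. By B3, for small $c_0$ and large $j_0$, the measure with density
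$$\sum_{j\ge j_0}c_02^{-\alpha j}\,2^{-j}\phi(2^{-j}x)$$
lies below both $F$ and $G$. We can therefore construct i.i.d. triples $(J_k,Z_k^1,Z_k^2)$, independent of the training sample, with the following properties.

- $Z_k^1\sim F$ and $Z_k^2\sim G$ are maximally coupled.
- $\mathrm P[J_k=j]=c_02^{-\alpha j}$ for $j\ge j_0$, and $J_k=-\infty$ otherwise.
- Given $J_k=j\ge j_0$, we have $Z_k^1=Z_k^2$, and $2^{-j}Z_k^1$ has density $\phi$.

Put $D_k=Z_k^2-Z_k^1$. Since the coupling is maximal,
$$\mathrm E\big[|Z_k^1|^\beta+|Z_k^2|^\beta;\ D_k\ne0\big]=\int|x|^\beta\,d|F-G|<\infty.\tag{A.3}$$
Thus $\mathrm E|D_k|^\beta<\infty$, and $\mathrm ED_k=0$ if $\alpha>1$.

**Proof of Lemma 3.3**

The characteristic function of $\mathcal S_t$ has no zeros. So $F*\mathcal S_t\ne G*\mathcal S_t$ for every $t$, and $I>0$.

The law $\mathcal S_t$ is a mixture of centered normal laws with variance $t^{2/\alpha}\Lambda$, where $\mathrm Ee^{-u\Lambda}=\exp(-cu^{\alpha/2})$. Integrating over $u$ shows that $\mathrm E\Lambda^{-1}<\infty$. Take $\Lambda$ independent of $D_1$. Joint concavity of the Hellinger affinity gives
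$$1-\int\sqrt{f_{1,t}f_{2,t}}\le\mathrm E\Big[1-\exp\Big(-\frac{D_1^2}{8t^{2/\alpha}\Lambda}\Big)\Big]\le\mathrm E\min\Big(1,\frac{D_1^2}{t^{2/\alpha}\Lambda}\Big).$$
Since $\alpha<2$, integrating over $t$ yields $I\le C\,\mathrm E|D_1|^\alpha\,\mathrm E\Lambda^{-\alpha/2}<\infty$.

The affinity between the two laws of the whole experiment is $\mathrm E\prod_i\int\sqrt{f_{1,t_i}f_{2,t_i}}=e^{-\lambda I}$. If $q_1,q_2$ are densities of these laws, then $R(\lambda)=\int\min(\pi_1q_1,\pi_2q_2)$. The upper bound follows from $\min(a,b)\le\sqrt{ab}$. The lower bound follows from $\sqrt{ab}=\sqrt{\min(a,b)\max(a,b)}$ and the Cauchy–Schwarz inequality. □

We now prepare the proof of Theorem 3.4 for $\lambda<\infty$, so that $n=O(\ell)$. Let $U$ be the $n\times p$ training matrix, with rows $\mathbf U_i$, and put $b=(p\ell)^{1/\alpha}$. Fix $T>0$ and $0<\eta<\min\{1/10,(1-\alpha/\beta)/2\}$.

Call $U_{ik}$ a *spike* if $\kappa b^\alpha/|U_{ik}|^\alpha\le T$. Let $H$ be the set of rows that contain a spike. For $i\in H$, let $k(i)$ be the column of the first spike in row $i$, and put $t_i=\kappa b^\alpha/|U_{ik(i)}|^\alpha$. Define
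$$\begin{aligned}\mathcal C_0&=\{k:|U_{jk}|^\alpha\le p^\eta\text{ for all }j\},\\ \mathcal C_i&=\{k:p^{4\eta}<|U_{ik}|^\alpha\le p^{1-\eta},\ |U_{jk}|^\alpha\le p^\eta\text{ for all }j\ne i\},\qquad1\le i\le n.\end{aligned}$$
These sets are disjoint, and for large $p$ they contain no column with a spike.

**Lemma A.1** *As $p\to\infty$, the following hold.*

*(a) The points $\{t_i:i\in H\}$ converge in distribution to a Poisson process of rate $\lambda$ on $(0,T]$, and $\mathrm E|H|\le\lambda T+o(1)$. With probability tending to 1, no row has two spikes, and every other entry in the column of a spike satisfies $|U_{jk}|^\alpha\le p^\eta$.*

*(b) With probability tending to 1, $|\mathcal C_0|\ge p/2$ and $|H|+\sum_{i\ge1}|\mathcal C_i|\le p^{1-3\eta}$.*

*(c) We have*
$$\max_{1\le i\le n}\Big|b^{-\alpha}\sum_{k\in\mathcal C_i}|U_{ik}|^\alpha-(1-5\eta)\kappa\Big|\xrightarrow{\mathrm P}0,\qquad\max_{i\in H}\Big|b^{-\alpha}\sum_{k\ne k(i)}|U_{ik}|^\alpha-\kappa\Big|\xrightarrow{\mathrm P}0.$$

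*(d) $b^{-2}\max_i(\|\mathbf U_i\|^2-\max_kU_{ik}^2)\xrightarrow{\mathrm P}0$.*

**Proof of Lemma A.1**

In both classes, $\xi=|U_{ik}|^\alpha$ satisfies $\mathrm P[\xi>x]\sim\kappa/x$.

(a) There are $np$ independent entries, and $\mathrm P[\kappa b^\alpha/\xi\le t]\sim t/(p\ell)$. This gives the Poisson limit and the bound on the mean. The expected numbers of the two kinds of exception are $O(n/\ell^2)$ and $O(np^{-\eta})$.

(b) Apply Markov's inequality to $\mathrm E(p-|\mathcal C_0|)\le Cnp^{1-\eta}$ and $\mathrm E\sum_{i\ge1}|\mathcal C_i|\le Cnp^{1-4\eta}$.

(c) The sum over $\mathcal C_i$ has independent contributions from the $p$ columns. Its mean is
$$p\,\mathrm E[\xi;\,p^{4\eta}<\xi\le p^{1-\eta}]\,\{1-O(np^{-\eta})\}=\{(1-5\eta)\kappa+o(1)\}\,p\ell,$$
and its variance is at most $Cp^{2-\eta}$. Chebyshev's inequality and a union bound prove the first claim.

Given a spike at a specified position, the rest of its row is still i.i.d. Truncate the corresponding variables $\xi$ at $p\sqrt\ell$. This changes their sum with probability $O(\ell^{-1/2})$. The truncated sum has mean $(\kappa+o(1))p\ell$ and variance $O(p^2\sqrt\ell)$. The expected number of spikes is bounded, so the second claim follows.

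(d) Put $y=b\ell^{-1/(4\alpha)}$ and fix $\nu>0$. If $\|\mathbf U_i\|^2-\max_kU_{ik}^2>\nu b^2$, then either two entries of the row exceed $y$ in absolute value, or $\sum_kU_{ik}^2\,\mathrm I[|U_{ik}|\le y]>\nu b^2$. The total probability is at most
$$C(py^{-\alpha})^2+\frac{Cpy^{2-\alpha}}{\nu b^2}=o(1/\ell).$$
Take a union bound over the rows. □

**Lemma A.2** *Let $\mathbf V$ have $N$ i.i.d. components with density $\phi$. Let $\chi:[1,2]^N\to\mathbb R^N$ be continuously differentiable, with all components and first partial derivatives bounded in absolute value by $\rho$. If $N^2\sqrt\rho\to0$, then $d_{TV}(\mathbf V+\chi(\mathbf V),\mathbf V)\to0$, uniformly in $\chi$.*

**Proof of Lemma A.2**

Once $N\rho<1$, the map $\Psi(\mathbf v)=\mathbf v+\chi(\mathbf v)$ is injective, and $|\det\Psi'|\ge(1-N\rho)^N$.

Let $\phi_N$ be the density of $\mathbf V$, and let $B=[1+\sqrt\rho,2-\sqrt\rho]^N$. Since $(\log\phi)'(v)=2\pi\cot(\pi v)$, we have $\phi_N(\Psi(\mathbf v))\ge e^{-CN\sqrt\rho}\phi_N(\mathbf v)$ on $B$. A change of variables gives
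$$\begin{aligned}1-d_{TV}(\Psi(\mathbf V),\mathbf V)&\ge\int_B\min\{\phi_N(\mathbf v),\ \phi_N(\Psi(\mathbf v))|\det\Psi'(\mathbf v)|\}\,d\mathbf v\\&\ge(1-4N\sqrt\rho)\,e^{-CN\sqrt\rho}\,(1-N\rho)^N.\end{aligned}$$
The right side tends to 1. □

Define $\mathbf M=(M_0,\ldots,M_n)$ by $M_0=\|\mathbf Z\|^2$ and $M_i=\mathbf U_i^\top\mathbf Z$. Every Euclidean classifier is a function of $(U,\mathbf M)$. The next lemma shows that only the rows with spikes are informative.

**Lemma A.3** *Fix $\zeta>0$, and let $T$ be sufficiently large. For $j=1,2$ there is a random vector $\mathbf M^j$ such that, when $\mathbf Z\sim\mathbf F_j$,*
$$\limsup_p\ d_{TV}\big((U,\mathbf M),(U,\mathbf M^j)\big)\le\zeta.$$
*Moreover, conditionally on $U$, for $U$ in an event of probability tending to 1:*

*(a) the variables $M_i^j/U_{ik(i)}$, $i\in H$, are independent, with laws $F*\mathcal S_{t_i}$ for $j=1$ and $G*\mathcal S_{t_i}$ for $j=2$;*

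*(b) the other components of $\mathbf M^j$ are jointly independent of these variables, and their joint law does not depend on $j$.*

**Proof of Lemma A.3**

Call $U$ *good* if the events in Lemma A.1(a,b) occur and the maxima in Lemma A.1(c) are below a deterministic sequence tending to 0. Choose that sequence so that $U$ is good with probability tending to 1. We work with good $U$ throughout. The constants $c,C$ below do not depend on $T$ or $\eta$, although the required size of $p$ may.

*Step 1: An idealized statistic.* Take $\mathbf Z=\mathbf Z^j$ from the coupling, and put
$$K=\bigcup_{i\in H}(\mathcal C_i\cup\{k(i)\}),\qquad N_i=\sum_{k\in\mathcal C_i}U_{ik}Z_k^1.$$
Define $\widetilde M_0=\sum_{k\notin K}(Z_k^1)^2$ and, for $i\ge1$,
$$\widetilde M_i=\begin{cases}U_{ik(i)}Z^j_{k(i)}+N_i,&i\in H,\\ \sum_{k\notin K}U_{ik}Z_k^1,&i\notin H.\end{cases}$$
Given $U$, the components with $i\in H$ use disjoint sets of columns inside $K$. The other components use only columns outside $K$, and do not involve $j$. So $\widetilde{\mathbf M}$ has property (b) and the independence in (a).

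For $i\ge1$ we have $M_i-\widetilde M_i=\mathrm I[j=2]\,P_i+Q_i$, where
$$P_i=\sum_kU'_{ik}D_k,\qquad Q_i=\begin{cases}\sum_{k\notin\mathcal C_i\cup\{k(i)\}}U_{ik}Z_k^1,&i\in H,\\ \sum_{k\in K}U_{ik}Z_k^1,&i\notin H.\end{cases}$$
Here $U'$ is $U$ with its spikes set to zero.

*Step 2: One smoothing variable for each component.* For $i\ge1$, let
$$a_i=\max_{k\in\mathcal C_i}|U_{ik}|2^{J_k},$$
and let $v(i)$ be the first index attaining the maximum.

For $k\in\mathcal C_i$ and $x\ge b/\ell$, we have $x/|U_{ik}|\ge2^{j_0}$ when $p$ is large. So $\mathrm P[|U_{ik}|2^{J_k}\ge x\mid U]$ lies between constant multiples of $|U_{ik}/x|^\alpha$. By Lemma A.1(c), for $x\ge b/\ell$,
$$\mathrm P[a_i<x\mid U]\le e^{-c(b/x)^\alpha},\qquad\mathrm P[a_i\ge x\mid U]\le C(b/x)^\alpha.$$
In particular, for every $r>0$,
$$\mathrm E[(b/a_i)^r;\ a_i\ge b/\ell\mid U]\le C_r.\tag{A.4}$$

For the squared norm, put $j_*=\lfloor\alpha^{-1}(1-2\eta)\log_2p\rfloor$ and $a_0=4^{j_*}$. Let $v(0)$ be the first $k\in\mathcal C_0$ with $J_k=j_*$. Such an index exists with conditional probability at least $1-\exp(-cp^{2\eta})$.

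Let $\mathcal E$ be the event that $U$ is good, $v(0)$ exists, and $b/\ell\le a_i\le b\ell^{2/\alpha}$ for all $i\ge1$. The bounds above give $\mathrm P[\mathcal E]\to1$.

Let $\mathcal G$ be generated by $U$, all the $J_k$, and the pairs $(Z_k^1,Z_k^2)$ with $k\notin\{v(0),\ldots,v(n)\}$. The indices $v(i)$ are distinct and depend only on $U$ and the $J_k$. So given $\mathcal G$, on $\mathcal E$, the variables
$$V_i=2^{-J_{v(i)}}Z^1_{v(i)},\qquad0\le i\le n,$$
are i.i.d. with density $\phi$.

*Step 3: Reduction to shifts of a product law.* On $\mathcal E$ we can write
$$M_0=r_0+\sum_{l=0}^nc_{0l}V_l^2,\qquad M_i=r_i+\sum_{l=0}^nc_{il}V_l\quad(i\ge1).$$
The $r_i$ and $c_{il}$ are $\mathcal G$-measurable, and $|c_{ii}|=a_i$. For distinct $i,l\ge1$, the definitions of the sets $\mathcal C_l$ give
$$|c_{il}|\le a_lp^{-3\eta/\alpha},\qquad|c_{i0}|\le p^{(1-\eta)/\alpha},\qquad0\le c_{0l}\le a_l^2p^{-8\eta/\alpha}.$$
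Also $a_0\ge p^{(2-4\eta)/\alpha}/4$. Hence, for large $p$, $|c_{il}|\le p^{-\eta/(2\alpha)}a_i$ for all distinct $i,l\ge0$.

The vector with components $\sqrt{(M_0-r_0)/a_0}$ and $(M_i-r_i)/c_{ii}$ therefore has the form $\mathbf V+\chi(\mathbf V)$ of Lemma A.2, with $\rho=Cnp^{-\eta/(2\alpha)}$. So the conditional law of $\mathbf M$ is within $o(1)$ in total variation of the law of
$$(r_0+a_0V_0^2,\ r_1+c_{11}V_1,\ \ldots,\ r_n+c_{nn}V_n).$$

The same holds for $\widetilde{\mathbf M}$, with offsets $\widetilde r_i$. Indeed, it has the same diagonal coefficients, and each of its off-diagonal coefficients is either $c_{il}$ or 0. Put
$$u_i=\frac{r_i-\widetilde r_i}{a_i}=\frac{M_i-\widetilde M_i}{a_i}+O(\rho).$$

The function $\sqrt\phi$, extended by zero, is Lipschitz with compact support. So shifting $\phi$ by $u$ changes it by at most $C\min(1,u^2)$ in squared Hellinger distance. This distance is subadditive over products. Therefore, on $\mathcal E$,
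$$d_{TV}(\mathbf M,\widetilde{\mathbf M}\mid\mathcal G)\le o(1)+\omega(u_0)+C\Big\{\sum_{i\ge1}\min(1,u_i^2)\Big\}^{1/2},\tag{A.5}$$
where $\omega(u)=d_{TV}(V_0^2+u,V_0^2)$ tends to 0 as $u\to0$.

*Step 4: Size of the shifts.* We treat $u_0$, the $P_i$ and the $Q_i$ in turn.

By (A.1), (A.2) and $|K|\le p^{1-3\eta}$, we have $\sum_{k\in K}(Z_k^1)^2=o_{\mathrm P}(a_0)$. By (A.3) and the choice of $\eta$,
$$\mathrm E\big|\|\mathbf Z^2\|^2-\|\mathbf Z^1\|^2\big|^{\beta/2}\le Cp=o(a_0^{\beta/2}).$$
Thus $u_0\xrightarrow{\mathrm P}0$.

Fix $\gamma\in(\alpha,\beta)$. Put $\mu=\mathrm ED_1$ if $\alpha=1$, and $\mu=0$ otherwise. Use subadditivity of $|x|^\beta$ if $\alpha<1$, and the von Bahr–Esseen inequality if $\alpha\ge1$. For every $U$, this gives
$$\{\mathrm E[|P_i|^\beta\mid U]\}^{\gamma/\beta}\le C\sum_k|U'_{ik}|^\gamma+C\Big|\mu\sum_kU'_{ik}\Big|^\gamma.$$
By (A.1), $\mathrm E|U'_{ik}|^\gamma\le Cb^{\gamma-\alpha}T^{1-\gamma/\alpha}$. When $\alpha=1$, the symmetry of $F$ gives $|\mathrm EU'_{ik}|\le\int|x|\,d|F-G|<\infty$, and we apply the von Bahr–Esseen inequality again to the centered $U'_{ik}$. In all cases,
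$$\mathrm E\Big[\{\mathrm E[|P_i/b|^\beta\mid U]\}^{\gamma/\beta}\Big]\le CT^{1-\gamma/\alpha}\ell^{-1}+C\ell^{-\gamma/\alpha}.\tag{A.6}$$
Now use $\min(1,x^2)\le|x|^\gamma$, Hölder's inequality conditionally on $U$, and (A.4). We obtain
$$\mathrm E\Big[\sum_{i\ge1}\min(1,P_i^2/a_i^2);\ \mathcal E\Big]\le C\lambda T^{1-\gamma/\alpha}+o(1).$$

For $i\notin H$, we have $\sum_{k\in K}|U_{ik}|^\alpha\le|K|p^\eta\le p^{1-2\eta}$. By (A.1) and (A.2), all these $Q_i$ satisfy $|Q_i|\le bp^{-\eta/\alpha}$ except with probability $O(np^{-\eta})$. Their total contribution to (A.5) is $o_{\mathrm P}(1)$.

For $i\in H$, Lemma A.1(c) gives $\sum_{k\notin\mathcal C_i\cup\{k(i)\}}|U_{ik}|^\alpha\le6\eta\kappa b^\alpha$. Hence $\mathrm P[|Q_i|>\eta^{1/(2\alpha)}b\mid U]\le C\sqrt\eta$. Together with (A.4), this yields
$$\mathrm E[\min(1,Q_i^2/a_i^2);\ \mathcal E\mid U]\le C\sqrt\eta+C\eta^{1/\alpha}\le C\sqrt\eta.$$

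Take expectations in (A.5), using Jensen's inequality and the fact that its left side is at most 1. This gives
$$\limsup_p\ d_{TV}\big((U,\mathbf M),(U,\widetilde{\mathbf M})\big)\le C\big(\lambda T^{1-\gamma/\alpha}+\lambda T\sqrt\eta\big)^{1/2}.\tag{A.7}$$

*Step 5: The noise is stable in total variation.* By B3 and dominated convergence, the characteristic function of $F$ is $1-(\sigma+o(1))|\theta|^\alpha$ as $\theta\to0$. Also $\max_{k\in\mathcal C_i}|U_{ik}|/b\to0$. Along any sequence of good matrices and rows $i\in H$, Lemma A.1(c) then shows that the conditional law $\nu_p$ of $N_i/b$ converges weakly to $\nu=\mathcal S_{(1-5\eta)\kappa}$.

The sum $N_i$ contains the term $c_{ii}V_i$. Conditioning on everything except $V_i$ and using (A.4), we see that a shift by $u$ changes $\nu_p$ by at most $C|u|+o(1)$ in total variation.

Let $\Upsilon_u$ be the uniform law on $[0,u]$. Then $d_{TV}(\nu_p,\nu_p*\Upsilon_u)\le Cu+o(1)$. The densities of $\nu_p*\Upsilon_u$ converge pointwise to that of $\nu*\Upsilon_u$, and hence in $L_1$ by Scheffé's lemma. Letting $u\to0$ gives $d_{TV}(\nu_p,\nu)\to0$. The sequence was arbitrary, so this convergence is uniform over good $U$ and $i\in H$.

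Define $\mathbf M^j$ from $\widetilde{\mathbf M}$ by replacing each $N_i/b$, $i\in H$, with an independent $\mathcal S_\kappa$ variable. For $U$ that is not good, put $\mathbf M^j=\mathbf 0$. Since $\kappa b^\alpha/|U_{ik(i)}|^\alpha=t_i$, properties (a) and (b) hold. The replacement adds at most
$$\lambda T\,d_{TV}(\mathcal S_{(1-5\eta)\kappa},\mathcal S_\kappa)$$
to (A.7). Taking $T$ large and then $\eta$ small makes the total at most $\zeta$. □

**Proof of Theorem 3.4**

Assumption B3 implies B1 and B2, so the case $\lambda=\infty$ follows from Theorem 3.2. Suppose $\lambda<\infty$. Let $R_T(\lambda)$ be the Bayes risk of the limit experiment restricted to $t_i\le T$. By martingale convergence, $R_T(\lambda)\downarrow R(\lambda)$ as $T\to\infty$. Fix $\zeta>0$, and take $T$ as in Lemma A.3 with $R_T(\lambda)\le R(\lambda)+\zeta$.

*Lower bound.* Consider the experiment that reveals $(U,\mathbf M^j)$. By Lemma A.3(a,b), its conditional Bayes risk given a good $U$ is the Bayes risk for
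$$\bigotimes_{i\in H}(F*\mathcal S_{t_i})\quad\text{against}\quad\bigotimes_{i\in H}(G*\mathcal S_{t_i}).$$
This risk is bounded. It is continuous in the points $t_i$, because $t\mapsto\mathcal S_t$ is continuous in total variation on $(0,\infty)$. By Lemma A.1(a), its expectation tends to $R_T(\lambda)$.

Every Euclidean classifier is a function of $(U,\mathbf M)$. Hence
$$\liminf_p\Delta^*\ge R_T(\lambda)-\zeta\ge R(\lambda)-\zeta.$$

*Upper bound.* If $\lambda=0$, always choose the more probable class. Suppose $\lambda>0$, so that $n_2\to\infty$. We recover the limit experiment from the Gram matrix.

Put $\hat t_i=\kappa b^\alpha/\|\mathbf U_i\|^\alpha$. Apply Lemma A.1(d), together with Lemma A.1(a) for $2T$ in place of $T$. With probability tending to 1, $\{i:\hat t_i\le T\}=H$. Moreover, $|U_{ik(i)}|/\|\mathbf U_i\|\xrightarrow{\mathrm P}1$ uniformly over $i\in H$.

It remains to recover the signs $s_i$ of the spikes. If $G$ is symmetric, they do not affect the laws in Lemma A.3(a), and we put $\hat s_i=1$. Otherwise, choose $\theta$ with $w=\int\sin(\theta x)\,dG(x)>0$, and let $\hat s_i$ be the sign of
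$$\sum_l\sin\big(\theta\,\mathbf U_i^\top\mathbf U_l/\|\mathbf U_i\|\big).$$
The sum is over the rows $l\ne i$ from class 2.

Condition on a spike at a specified position $(i,k)$. The rest of row $i$ is i.i.d. By (A.2) and the proof of Lemma A.1(c),
$$\sum_{k'\ne k}U_{ik'}^2=o_{\mathrm P}(b^2),\qquad b^{-\alpha}\sum_{k'\ne k}|U_{ik'}|^\alpha\xrightarrow{\mathrm P}\kappa.$$
So the conditional characteristic function of $b^{-1}\sum_{k'\ne k}U_{ik'}Z^1_{k'}$ given $\mathbf U_i$ converges to that of $\mathcal S_\kappa$, locally uniformly in probability. A second spike has probability $O(1/\ell)$, so (A.6) applied to the remaining entries gives $\sum_{k'\ne k}U_{ik'}D_{k'}=o_{\mathrm P}(b)$.

Given $\mathbf U_i$, the summands defining $\hat s_i$ are therefore bounded and i.i.d., with mean
$$s_i\,w\,e^{-\sigma t_i|\theta|^\alpha}+o_{\mathrm P}(1).$$
Since $t_i\le T$ and $n_2\to\infty$, the conditional probability that $\hat s_i\ne s_i$ tends to 0. The expected number of spikes is bounded, so all the signs are recovered with probability tending to 1.

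Now list the pairs $(\hat t_i,\ \hat s_iM_i/\|\mathbf U_i\|)$ with $\hat t_i\le T$, in increasing order of $\hat t_i$. This list is a function of the Gram matrix. With $\mathbf M^j$ in place of $\mathbf M$, it converges in distribution to the class $j$ observation of the limit experiment restricted to $(0,T]$.

Continuous functions are dense in $L_1$ of a finite Borel measure. So the restricted experiment has a randomized rule with risk at most $R_T(\lambda)+\zeta$ that is continuous on lists of each length. Applying this rule to our list defines a Euclidean classifier. By Lemma A.3,
$$\limsup_p\Delta^*\le R_T(\lambda)+2\zeta\le R(\lambda)+3\zeta.$$
Since $\zeta$ is arbitrary, the theorem follows. □

**Proof of Corollary 3.5**

(a) Sufficiency is Theorem 3.2. If $n/\log p$ does not tend to infinity, it converges to a finite $\lambda$ along a subsequence. Along that subsequence, Theorem 3.4 and Lemma 3.3 give $\Delta^*\to R(\lambda)>0$.

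(b) A Euclidean classifier has the same risk for every $\Gamma$, so the minimax risk is at most $\Delta^*$. Conversely, take any classifier and apply it after multiplying all observations by an independent Haar distributed orthogonal matrix. The result is a randomized Euclidean classifier. Its risk is the Haar average of the risks of the original classifier, so the supremum of those risks is at least $\Delta^*$. □
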